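\documentclass{article}
\usepackage[left=2.25cm, right=2.25cm, top=3.00cm, bottom=2.00cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\MIX}{\textsc{PBM-MIX}}
\allowdisplaybreaks

\title{Second-Order Optimal Regret in the Position-Based Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the position-based model (PBM), a learner displays a list of items and sees clicks that are censored by known examination probabilities. Lagrée, Vernade and Cappé proved a regret lower bound $C(\theta)\log T$ and matched it when the last position is the best one for exploration. We determine the optimal regret up to an additive constant, among algorithms with the usual guarantee $O(\log T/\mathrm{gap})$. It equals $C(\theta)(\log T-\frac32\log\log T)$ for anytime algorithms and $C(\theta)(\log T-\frac52\log\log T)$ when the horizon is known. The upper bounds hold for every instance with positive gaps. The lower bounds hold for almost every instance, at infinitely many horizons, and the exceptional null set cannot be removed. To our knowledge, both expansions are new even for single-play Bernoulli bandits.
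\end{abstract}

\section{Introduction}

A system that fills several slots of a web page must decide how often to try a doubtful item, and where. A prominent slot gives more information, but it pushes better items down the page. The position-based model captures this trade-off: a click requires that the slot be examined and that the item be attractive, and only the conjunction is observed.

For known examination probabilities, Lagrée, Vernade and Cappé \cite{LVC} proved that uniformly efficient algorithms have regret at least $(C(\theta)-o(1))\log T$, with an explicit constant recalled in \eqref{eq:C}. A bound of the same form appears in \cite{VG}. Their algorithm PBM-PIE, built on the scheme of \cite{CMPL}, always explores in the last position. Its guarantee approaches $C(\theta)\log T$ only if that position is the right one.

First-order optimality is now well understood. General methods for structured bandits reach the constant of Graves and Lai \cite{GL} under various assumptions \cite{CMP,DSK,DM,WF}. Dedicated algorithms do so for unknown position bias \cite{KHT} and for observed browsing depth \cite{YNN}. These guarantees leave a remainder $o(\log T)$ or $\epsilon\log T$.

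More is known with a single slot. Garivier, Ménard and Stoltz \cite{GMS} proved the lower bound $C(\theta)\log T-O(\log\log T)$ for algorithms with a UCB-type guarantee. Honda and Takemura \cite{HT} showed that a negative term of order $\log\log T$ is achievable. The sharpest explicit upper bound that we know is $C(\theta)(\log T-\log\log T)+O(1)$, for KL-UCB-Switch with a known horizon \cite{GHMS}; see also \cite{Lai,Lat} for refined confidence levels. The works \cite{GMS,HT,GHMS} cover nonparametric models, which we do not. They identify the order of the second term, but not its optimal coefficient.

We find this coefficient in the PBM, for any number of slots. For algorithms with regret $O(\log T/\mathrm{gap})$, the optimal regret is
\begin{equation}\label{eq:main}
\begin{aligned}
&C(\theta)\left(\log T-\tfrac32\log\log T\right)+O(1)&&\text{if the horizon is unknown,}\\
&C(\theta)\left(\log T-\tfrac52\log\log T\right)+O(1)&&\text{if the horizon is known,}
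\end{aligned}
\end{equation}
in the sense of Theorems~\ref{th:lower} and~\ref{th:upper}. Knowing the horizon is thus worth $C(\theta)\log\log T$. Some restriction on the algorithm is necessary: we show that each additional power of the inverse gap allowed in the guarantee lowers both expressions by exactly $C(\theta)\log\log T$.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:lower} builds the lower bound, and Section~\ref{sec:algo} gives an algorithm that matches it. The longer proofs are in the appendices.

\section{Setting and Parameter Estimation}\label{sec:setting}

There are $K$ arms with unknown means $\theta\in(0,1)^K$, and $L<K$ positions with known examination probabilities $1\ge\kappa_1>\dots>\kappa_L>0$. In round $t$ the learner displays a list $A(t)$ of $L$ distinct arms. It observes conditionally independent clicks $Z_l(t)$, which are Bernoulli with means $\kappa_l\theta_{A_l(t)}$. Let $\mu_a=\sum_l\kappa_l\theta_{a_l}$ and $\Delta_a=\max_{a'}\mu_{a'}-\mu_a$. The expected regret is
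\[
R_T(\theta)=\E_\theta\sum_{t=1}^T\Delta_{A(t)} .
\]
An \emph{anytime} algorithm does not use $T$. A \emph{horizon-aware} algorithm is a family of algorithms indexed by $T$, and quantities at time $T$ then refer to the member tuned for $T$.

Write $\theta_{(1)}\ge\dots\ge\theta_{(K)}$ for the sorted means, and set
\[
\Delta(\theta)=\min_{l\le L}\,(\theta_{(l)}-\theta_{(l+1)}),\qquad \Theta=\{\theta\in(0,1)^K:\Delta(\theta)>0\}.
\]
Up to a relabeling of the arms, every element of $\Theta$ lies in the open set
\[
\Theta_0=\{\theta\in(0,1)^K:\theta_1>\dots>\theta_L>\max_{k>L}\theta_k\},
\]
on which the optimal list is $(1,\dots,L)$.

Put $\kappa_{L+1}=0$ and $\omega_j=\kappa_j-\kappa_{j+1}$. Take a list whose arms have means $x_1,\dots,x_L$, insert a new arm of mean $x$ at position $l$, and drop the last arm. The expected reward decreases by
\begin{equation}\label{eq:D}
D_l(x_1,\dots,x_L;x)=\sum_{j=l}^L\omega_j(x_j-x).
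\end{equation}
Let $d$ be the Bernoulli Kullback--Leibler divergence. For $\theta\in\Theta_0$, the constant of \cite[Theorem~6]{LVC} is
\begin{equation}\label{eq:C}
C(\theta)=\sum_{k>L}c_k(\theta),\qquad
c_k(\theta)=\min_{l\le L}\frac{D_l(\theta_1,\dots,\theta_L;\theta_k)}{d(\kappa_l\theta_k,\kappa_l\theta_L)} .
\end{equation}
Each $c_k$ is positive and continuous on $\Theta_0$. We abbreviate
\[
b_r(T)=\log T-r\log\log T .
\]

Let $N_{k,l}(t)$ and $S_{k,l}(t)$ count the displays and clicks of arm $k$ at position $l$ in rounds $1,\dots,t$. Set $N_k=\sum_lN_{k,l}$, $S_k=\sum_lS_{k,l}$ and $\tilde N_k=\sum_l\kappa_lN_{k,l}$. We use the pooled estimator studied in \cite{LVC}, clipped at one:
\[
\hat\theta_k(t)=\min\{1,S_k(t)/\tilde N_k(t)\}.
\]
Confidence bounds will be based on the log-likelihood of arm $k$,
\[
\ell_k(t,q)=\sum_{l=1}^L\Big[S_{k,l}(t)\log(\kappa_lq)+(N_{k,l}(t)-S_{k,l}(t))\log(1-\kappa_lq)\Big],\qquad q\in(0,1).
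\]
Fix a probability measure $\pi$ on $(0,1)$ that is at least half of Lebesgue measure. The default choice is Lebesgue measure itself. Define
\[
G_k(t,q)=\log\int e^{\ell_k(t,x)}\pi(dx)-\ell_k(t,q),\qquad
\Lambda_k(t,q)=\ell_k(t,\theta_k)-\ell_k(t,q).
\]
Both functions are convex in $q$. The first is the logarithm of Robbins' mixture likelihood ratio \cite{Rob}; see \cite{KK} for such mixtures in bandit problems. The second is used only in the analysis. The following standard bounds are proved in Appendix~\ref{app:dev}.

\begin{lemma}\label{lem:dev}
For any algorithm and any arm $k$, the following hold under $\Pb_\theta$.
\begin{enumerate}
\item[(a)] For $n\ge1$, $b>0$ and either sign,
$\Pb(\exists t:N_k(t)\le n,\ \pm(S_k(t)-\theta_k\tilde N_k(t))\ge b)\le e^{-2b^2/n}$. Hence, for $x>0$,
\begin{equation}\label{eq:dev}
\Pb\big(\exists t:N_k(t)=n,\ |\hat\theta_k(t)-\theta_k|\ge x\big)\le2e^{-2\kappa_L^2nx^2}.
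\end{equation}
\item[(b)] For $b>0$, $\Pb(\exists t:G_k(t,\theta_k)\ge b)\le e^{-b}$.
\item[(c)] Let $\tau$ be a bounded stopping time, $q\in(0,1)$ and $0<\rho\le\kappa_L^2(q-\theta_k)^2$. For $j\ge0$ and $b\in\mathbb R$,
\[
\Pb\big(\exists t\ge\tau:N_k(t)-N_k(\tau)=j,\ \Lambda_k(t,q)-\Lambda_k(\tau,q)\le b\big)\le e^{(b-\rho j)/2}.
\]
\end{enumerate}
\end{lemma}

\section{Lower Bound on the Regret}\label{sec:lower}

\subsection{Existing results and regular algorithms}

The first-order bound of \cite{LVC} compares $\theta$ with fixed alternatives. A second-order bound needs alternatives whose gap shrinks with $T$, and hence a guarantee that is uniform in the gap. For $L=1$, the assumption made in \cite{GMS} is \emph{uniformly super-fast convergence}: for some $M$, all instances and all suboptimal arms satisfy
\begin{equation}\label{eq:superfast}
\E_\theta N_k(T)\le M\log T/(\theta_{(1)}-\theta_k)^2 .
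\end{equation}
We use a weaker condition that makes sense for every $L$.

\begin{definition}
Let $p\ge1$. An algorithm is \emph{$p$-regular} if, for every compact $Q\subset(0,1)^K$, there is $M<\infty$ such that
\[
R_T(\theta)\le M\,\Delta(\theta)^{-p}\log T\qquad\text{for all }\theta\in Q\cap\Theta\text{ and }T\ge2 .
\]
\end{definition}

The main case is $p=1$. It includes all algorithms satisfying \eqref{eq:superfast}, and it includes PBM-UCB by \cite[Theorem~9]{LVC}. Throughout the paper,
\begin{equation}\label{eq:r}
r=p+1\ \text{ in the anytime case},\qquad r=p+2\ \text{ in the horizon-aware case}.
\end{equation}

\subsection{The second-order bound in three steps}

Fix a $p$-regular algorithm and a compact set $\Gamma\subset\Theta_0$. In this section and in Appendix~\ref{app:lower}, $B$ denotes a finite constant that may change from line to line. It never depends on time or on the point $\theta\in\Gamma$. The three statements below are proved in that appendix.

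\paragraph*{Step 1: From regret to information.}
For $k>L$, let
\[
I_k(t,\theta)=\sum_{l=1}^L\E_\theta[N_{k,l}(t)]\,d(\kappa_l\theta_k,\kappa_l\theta_L).
\]
The next lemma is a finite-time form of the linear programming step of \cite{LVC}.

\begin{lemma}\label{lem:price}
For $\theta\in\Theta_0$, one has $R_t(\theta)\ge\sum_{k>L}c_k(\theta)I_k(t,\theta)$. Moreover, any list $a$ that omits an optimal arm has $\Delta_a\ge\kappa_L\Delta(\theta)$.
\end{lemma}

\paragraph*{Step 2: Times at which a barely optimal arm is rarely missed.}
For $k>L$, let $\lambda^{k,\epsilon}$ be obtained from $\theta$ by replacing $\theta_k$ with $\theta_L+\epsilon$. It depends on $\theta$ only through $\theta_{-k}=(\theta_j)_{j\ne k}$. Let $\Gamma_{-k}$ be the corresponding projection of $\Gamma$, and define
\[
E_{k,t}=\{N_k(t)\le t/4\},\qquad \beta_k(t,\epsilon,\theta_{-k})=\Pb_{\lambda^{k,\epsilon}}(E_{k,t}).
\]

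\begin{proposition}\label{prop:times}
For each $k>L$, let $\sigma_k$ be a finite measure on $\Gamma_{-k}$. There are an infinite set $\mathcal T$ of integers and numbers $0<\epsilon_t\le2/\log t$ such that
\begin{equation}\label{eq:times}
\int\beta_k(t,\epsilon_t,\theta_{-k})\,\sigma_k(d\theta_{-k})\le B\,\frac{(\log t)^r}{t}\qquad\text{for all }t\in\mathcal T\text{ and }k>L.
\end{equation}
In the horizon-aware case, $\mathcal T$ contains all large integers.
\end{proposition}

This is where the two kinds of algorithm differ. A horizon-aware algorithm may spend its whole regret allowance on failures at the scale $T$. An anytime algorithm must share it among about $\log T$ dyadic scales.

\paragraph*{Step 3: Paying for the unknown mean.}
A change of measure turns \eqref{eq:times} into a bound on $I_k$. That bound can be raised on average, because the observations also locate $\theta_k$ within about $(\log t)^{-1/2}$, whereas the alternative does not depend on $\theta_k$.

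\begin{proposition}\label{prop:info}
Let $k>L$, and let $t\in\mathcal T$ be large enough.
\begin{enumerate}
\item[(a)] If $\Gamma=\{\theta\}$ and $\sigma_k$ is the unit mass at $\theta_{-k}$, then $I_k(t,\theta)\ge b_r(t)-B$.
\item[(b)] If $\sigma_k$ is Lebesgue measure on $\Gamma_{-k}$ and $\nu$ is a fixed bounded probability density on $\Gamma$, then
\[
\int I_k(t,\theta)\nu(\theta)\,d\theta\ge b_{r-1/2}(t)-B.
\]
\end{enumerate}
\end{proposition}

Part (a) follows the method of \cite{GMS}. The extra $\frac12\log\log t$ in part (b) adapts to bandits a phenomenon found by Pollak \cite{Pol} for open-ended tests and by Rissanen \cite{Ris} for universal coding.

\subsection{Second-order lower bound for the PBM}

\begin{theorem}\label{th:lower}
Consider a $p$-regular algorithm, with $r$ as in \eqref{eq:r}.
\begin{enumerate}
\item[(i)] For Lebesgue-almost every $\theta\in\Theta_0$,
\[
\limsup_{T\to\infty}\ \big[R_T(\theta)-C(\theta)\,b_{r-1/2}(T)\big]>-\infty .
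\]
\item[(ii)] For every compact $\Gamma\subset\Theta_0$ of positive measure,
$\limsup_T\int_\Gamma[R_T(\theta)-C(\theta)b_{r-1/2}(T)]\,d\theta>-\infty$.
\item[(iii)] For every $\theta\in\Theta_0$, $\limsup_T[R_T(\theta)-C(\theta)b_r(T)]>-\infty$.
\end{enumerate}
In the horizon-aware case, (ii) and (iii) hold with $\liminf$ in place of $\limsup$.
\end{theorem}

\begin{proof}
Part (iii) follows from Lemma~\ref{lem:price} and Proposition~\ref{prop:info}(a). For (ii), apply Proposition~\ref{prop:info}(b) with $\nu$ proportional to $c_k\ind_\Gamma$. This gives
\[
\int_\Gamma c_k(\theta)I_k(t,\theta)\,d\theta\ge(b_{r-1/2}(t)-B)\int_\Gamma c_k(\theta)\,d\theta
\]
for large $t\in\mathcal T$. The set $\mathcal T$ is the same for all $k$, so we may sum over $k$ and use Lemma~\ref{lem:price}. The $\liminf$ statements follow from the last sentence of Proposition~\ref{prop:times}.

For (i), let $X_T(\theta)$ be the expression in brackets, which is continuous in $\theta$. Suppose that $X_T\to-\infty$ on a set of positive measure. Egorov's theorem, applied to $e^{X_T}$, and inner regularity give a compact set of positive measure on which the convergence is uniform. This contradicts (ii).
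\end{proof}

\section{Algorithm}\label{sec:algo}

Our algorithm, \MIX, keeps the division into leaders and candidates of \cite{CMPL,LVC}. It changes the index, the confidence level and the position of exploration. Time is split into blocks of $m=K-L+1$ rounds. Block $s\ge1$ begins after round $t_s=K+(s-1)m$, and all its decisions use the statistics at time $t_s$.

\paragraph*{The index.}
For $f>0$, let
\[
V_k(t,f)=\sup\{q\in(0,1):G_k(t,q)\le f\}.
\]
Computing it takes a one-dimensional integral and a one-dimensional convex search. Its two useful properties are proved in Appendix~\ref{app:index}.

\begin{proposition}\label{prop:index}
Let $f>0$.
\begin{enumerate}
\item[(a)] For $x>0$, $\Pb_\theta(\exists t:V_k(t,f)\le\theta_k-x)\le e^{-(1+x)f}$.
\item[(b)] Let $\alpha=1/2$. There is $B_0=B_0(\theta_k,\pi)\ge0$ such that, whenever $N_k(t)\ge1$ and $\theta_k\le q<V_k(t,f)$,
\[
\Lambda_k(t,q)\le f+\alpha\log N_k(t)+B_0 .
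\]
If $\pi(\{\theta_k\})>0$, the same holds with $\alpha=0$.
\end{enumerate}
\end{proposition}

The factor $1+x$ in (a) allows a confidence level below $\log s$. For real $s\ge1$, define
\[
\delta(s)=\max\Big\{\frac{1+\log s}2,\ 1+\log s-(p+1)\log(1+\log s)\Big\},\qquad f_s=\delta(\min\{s,H\}).
\]
The anytime version uses $H=\infty$. The horizon-aware version uses $H=T/\log T$, so it simply stops raising the level after block $H$.

To protect the worst-case regret, we cap $V_k$ by an index of MOSS type \cite{AB}. A related combination is used in \cite{GHMS}. With $\log_+=\max\{\log,0\}$, set
\begin{equation}\label{eq:U}
U_k(s)=\min\{V_k(t_s,f_s),W_k(s)\},\qquad
W_k(s)=\hat\theta_k(t_s)+\frac1{\kappa_L}\sqrt{\frac{2\log_+(s/N_k(t_s))}{N_k(t_s)}} .
\end{equation}

\paragraph*{The position of exploration.}
The \emph{leaders} $\cL=(\cL_1,\dots,\cL_L)$ of block $s$ are the $L$ arms with the largest estimates, in decreasing order. Ties are broken by a fixed rule. Let $y_s=\hat\theta_{\cL_L}(t_s)$. A non-leader $k$ is a \emph{candidate} if $U_k(s)>y_s$. It is then explored at position
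\begin{equation}\label{eq:pos}
l_k(s)\in\argmin_{l\le L}\frac{D_l(\hat\theta_{\cL_1},\dots,\hat\theta_{\cL_L};\hat\theta_k)}{d(\kappa_l\hat\theta_k,\kappa_ly_s)}
\quad\text{if }0<\hat\theta_k<y_s<1,\qquad l_k(s)=L\quad\text{otherwise}.
\end{equation}

\begin{algorithm}[hbt]
\caption{-- \MIX}
\begin{algorithmic}
\REQUIRE $K$, $L$, $\kappa$, exponent $p\ge1$, measure $\pi$, and $H\in\{\infty,T/\log T\}$
\STATE In rounds $1,\dots,K$, rotate the arms so that each appears once in each position
\FOR{$s=1,2,\dots$}
\STATE Compute the leaders, the candidates and their positions from the data at time $t_s$
\STATE Display $\cL$ for one round
\FOR{each of the $K-L$ non-leaders $k$}
\IF{$k$ is a candidate}
\STATE Display $\cL$ with $k$ inserted at position $l_k(s)$ and $\cL_L$ dropped
\ELSE
\STATE Display $\cL$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\gamma(\theta)=1-\kappa_1\theta_{(1)}$ if $L\ge2$, and $\gamma(\theta)=1$ if $L=1$. The following theorem is proved in Appendix~\ref{app:upper}.

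\begin{theorem}\label{th:upper}
Run either version of \MIX\ with $p\ge1$, and let $r$ be as in \eqref{eq:r}.
\begin{enumerate}
\item[(i)] For every $\theta\in\Theta_0$, as $T\to\infty$,
\[
R_T(\theta)\le C(\theta)\,b_{r-1/2}(T)+O(1).
\]
If $\pi$ has an atom at $\theta_k$ for each $k>L$, then $R_T(\theta)\le C(\theta)b_r(T)+O(1)$.
\item[(ii)] There is $M=M(K,\kappa,p)$ such that, for all $\theta\in(0,1)^K$ and $T\ge2$,
\[
R_T(\theta)\le\frac M{\gamma(\theta)}\min\Big\{\frac{\log T}{\Delta(\theta)^p},\ \sqrt T\Big\}.
\]
In particular, \MIX\ is $p$-regular.
\end{enumerate}
\end{theorem}

By relabeling, Theorems~\ref{th:lower} and~\ref{th:upper}(i) extend to all of $\Theta$. They match up to an additive constant for every $p$, and $p=1$ gives \eqref{eq:main}. Since $\pi$ may have countably many atoms, Theorem~\ref{th:lower}(iii) is attained on any prescribed countable set of instances. Thus ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{th:lower}(i). The bound of order $\sqrt T$ is uniform over all instances if $\kappa_1<1$ or $L=1$.

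For comparison, \cite[Theorem~11]{LVC} bounds the regret of PBM-PIE, for small fixed $\epsilon,\eta>0$, by
\[
(1+\epsilon)^2\log T\sum_{k>L}\frac{\kappa_L(\theta_L-\theta_k)}{d(\kappa_L\theta_k,\kappa_L(\theta_L-\eta))}+O(1).
\]
Its leading constant can exceed $C(\theta)$ by an arbitrary factor. Indeed, take $L\ge2$ and $\kappa_1=1$, and let $\theta_L\to1$ with the suboptimal means fixed. The ratio at $l=1$ in \eqref{eq:C} tends to zero, while the ratio at $l=L$ does not.

\begin{remark}\label{rem:single}
For $L=1$, $\kappa_1=1$ and $p=1$, \MIX\ satisfies \eqref{eq:superfast} (see Appendix~\ref{app:uniform}). So \eqref{eq:main} also gives the optimal second-order term for Bernoulli bandits within the class considered in \cite{GMS}. On these instances, even the anytime version improves on the horizon-aware bound $C(\theta)b_1(T)+O(1)$ of \cite{GHMS}.
\end{remark}

\section*{Conclusion}

For algorithms with a UCB-type guarantee, the coefficient of $C(\theta)\log\log T$ has three sources. Tolerating errors on gaps of order $1/\log T$ contributes $-2$. Not knowing the suboptimal means contributes $+\frac12$. Knowing the horizon contributes a further $-1$.

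The results are theoretical. The additive constants depend on the instance, and we have not optimized the dependence of $M$ on $K$ and $\kappa$. The corresponding expansion for unknown examination probabilities is left open.

\appendix

\section{Proof of Lemma~\ref{lem:dev}}\label{app:dev}

We use Ville's inequality: a nonnegative supermartingale started at one ever reaches $x>0$ with probability at most $1/x$.

(a) By Hoeffding's lemma, $\exp(h(S_k(t)-\theta_k\tilde N_k(t))-h^2N_k(t)/8)$ is a supermartingale for every real $h$. Take $h=\pm4b/n$. Inequality \eqref{eq:dev} follows because $\tilde N_k\ge\kappa_LN_k$ and clipping can only reduce the error.

(b) The process $e^{G_k(t,\theta_k)}$ is a mixture of likelihood ratios, hence a martingale started at one.

(c) For $x=\sin^2\phi$ and $x'=\sin^2\phi'$ with $\phi,\phi'\in[0,\pi/2]$, we have $x-x'=\sin(\phi-\phi')\sin(\phi+\phi')$. Therefore
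\[
\sqrt{xx'}+\sqrt{(1-x)(1-x')}=\cos(\phi-\phi')\le\sqrt{1-(x-x')^2}\le e^{-(x-x')^2/2}.
\]
Taking $x=\kappa_l\theta_k$ and $x'=\kappa_lq$ shows that $\exp((\rho N_k(t)-\Lambda_k(t,q))/2)$ is a supermartingale. Divide it by its value at $\tau$, and apply Ville's inequality from time $\tau$ on. \qed

\section{Proofs for the lower bound (Theorem~\ref{th:lower})}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:price}}

Summation by parts gives
\[
\Delta_a=\sum_{j=1}^L\omega_j\Big[\sum_{i\le j}\theta_i-\sum_{i\le j}\theta_{a_i}\Big].
\]
In the $j$-th bracket, cancel the arms common to both sums. The two sums are left with equally many arms. Those of the first have means at least $\theta_j$, and those of the second have means below $\theta_j$. So the bracket is at least $\sum_{i\le j:\,a_i>L}(\theta_j-\theta_{a_i})$. Exchanging the sums, we get
\[
\Delta_a\ge\sum_{i:\,a_i>L}D_i(\theta_1,\dots,\theta_L;\theta_{a_i})\ge\sum_{i:\,a_i>L}c_{a_i}(\theta)\,d(\kappa_i\theta_{a_i},\kappa_i\theta_L).
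\]
Summing over rounds and taking expectations proves the first claim. A list that omits an optimal arm contains some $a_i>L$. The corresponding term $D_i$ is at least $\kappa_L(\theta_L-\theta_{a_i})\ge\kappa_L\Delta(\theta)$. \qed

\subsection{Proof of Proposition~\ref{prop:times}}

By compactness, the following holds for all small enough $\epsilon$, all $\theta\in\Gamma$ and all $k>L$. The vector $\lambda=\lambda^{k,\epsilon}$ lies in a fixed compact subset of $(0,1)^K$, its optimal list is $(1,\dots,L-1,k)$, and $\Delta(\lambda)=\epsilon$. Regularity and Lemma~\ref{lem:price}, applied after relabeling, give
\begin{equation}\label{eq:miss}
\E_\lambda[T-N_k(T)]\le\frac{R_T(\lambda)}{\kappa_L\epsilon}\le B\epsilon^{-p-1}\log T .
\end{equation}

In the horizon-aware case, take $T=t$ and $\epsilon_t=1/\log t$. Markov's inequality gives $\beta_k\le B(\log t)^{p+2}/t$ uniformly on $\Gamma_{-k}$, which implies \eqref{eq:times}.

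In the anytime case, take a large integer $n$, and set $T=2^{2n}$ and $\epsilon=1/n$. On $E_{k,2^j}$, arm $k$ is absent from at least $2^{j-2}$ of the rounds in $(2^{j-1},2^j]$. These intervals are disjoint, so \eqref{eq:miss} yields
\[
\sum_{j=n+1}^{2n}2^j\sum_{k>L}\int\beta_k(2^j,1/n,\theta_{-k})\,\sigma_k(d\theta_{-k})\le Bn^{p+2}.
\]
One of the $n$ terms of the outer sum is at most $Bn^{p+1}$. For that $j$, put $t=2^j$ and $\epsilon_t=1/n$. Since $n\log2\le\log t\le2n$, we obtain \eqref{eq:times} and $\epsilon_t\le2/\log t$. Letting $n$ run through the large powers of two produces infinitely many distinct times. \qed

\subsection{Proof of Proposition~\ref{prop:info}}

Write $u=\log t$, $\lambda=\lambda^{k,\epsilon_t}$ and $E=E_{k,t}$. Let $\Pb_\theta^t$ be the law of the actions and observations up to time $t$. Regularity and Lemma~\ref{lem:price} give, uniformly on $\Gamma$,
\begin{equation}\label{eq:typical}
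\E_\theta N_k(t)\le Bu,\qquad\text{and hence}\qquad \Pb_\theta(E)\ge1-Bu/t .
\end{equation}
The derivative of $q\mapsto d(\kappa_l\theta_k,\kappa_lq)$ is bounded on compact subsets of $(0,1)$, uniformly in $\theta_k$. By the chain rule for relative entropy,
\begin{equation}\label{eq:chain}
\KL(\Pb_\theta^t,\Pb_\lambda^t)=\sum_l\E_\theta[N_{k,l}(t)]\,d(\kappa_l\theta_k,\kappa_l(\theta_L+\epsilon_t))
\le I_k(t,\theta)+B\epsilon_tu\le I_k(t,\theta)+B .
\end{equation}

\paragraph*{Part (a).}
By data processing, the left side of \eqref{eq:chain} is at least
\[
d(\Pb_\theta(E),\Pb_\lambda(E))\ge\Pb_\theta(E)\log\frac1{\Pb_\lambda(E)}-\log2 .
\]
By \eqref{eq:times} and \eqref{eq:typical}, this is at least $b_r(t)-B$.

\paragraph*{Part (b).}
Consider two joint laws of the parameter and the history:
\[
\mathbf P=\nu(\theta)\,d\theta\otimes\Pb_\theta^t,\qquad \mathbf Q=\nu(\theta)\,d\theta\otimes\Pb_\lambda^t .
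\]

We first build an estimator of $\theta_k$. Let $A>1$ bound the likelihood ratio of $\theta$ to $\lambda$ for a single observation of arm $k$, uniformly over $\Gamma$, the positions and large $t$. Put $n_0=\lfloor u/(2\log A)\rfloor$, so that $1\le n_0\le t/4$ for large $t$. If $N_k(t)\ge n_0$, let $\tilde\theta$ be the value of $\hat\theta_k$ just after the $n_0$-th display of $k$. Otherwise let $\tilde\theta=0$. This is a function of the history alone.

The event $\{N_k(t)<n_0\}$ is contained in $E$, and on it $d\Pb_\theta^t/d\Pb_\lambda^t\le A^{n_0}\le\sqrt t$. By \eqref{eq:times},
\[
\mathbf P(N_k(t)<n_0)\le\sqrt t\,\|\nu\|_\infty\int_{\Gamma_{-k}}\Pb_\lambda(E)\,d\theta_{-k}\le Bu^r/\sqrt t .
\]
Integrating \eqref{eq:dev} over $x$ gives $\E_\theta[|\tilde\theta-\theta_k|\ind\{N_k(t)\ge n_0\}]\le B/\sqrt{n_0}$. Together, these bounds show that
\begin{equation}\label{eq:locate}
\E_{\mathbf P}\big[\sqrt u\,|\tilde\theta-\theta_k|\big]\le B .
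\end{equation}

Now consider the bounded function
\[
\varphi=\ind_E\,\big(b_{r-1/2}(t)-\sqrt u\,|\tilde\theta-\theta_k|\big).
\]
By \eqref{eq:typical} and \eqref{eq:locate}, $\E_{\mathbf P}\varphi\ge b_{r-1/2}(t)-B$. The law $\Pb_\lambda^t$ does not depend on $\theta_k$, so under $\mathbf Q$ we may integrate over $\theta_k$ first:
\begin{align*}
\E_{\mathbf Q}e^\varphi
&\le1+tu^{1/2-r}\|\nu\|_\infty\int_{\Gamma_{-k}}\E_\lambda\Big[\ind_E\int_{\mathbb R}e^{-\sqrt u|\tilde\theta-x|}dx\Big]d\theta_{-k}\\
&=1+2tu^{-r}\|\nu\|_\infty\int_{\Gamma_{-k}}\Pb_\lambda(E)\,d\theta_{-k}\ \le B .
\end{align*}
The Donsker--Varadhan inequality $\KL(\mathbf P,\mathbf Q)\ge\E_{\mathbf P}\varphi-\log\E_{\mathbf Q}e^\varphi$ now gives
\[
\int\KL(\Pb_\theta^t,\Pb_\lambda^t)\,\nu(\theta)\,d\theta=\KL(\mathbf P,\mathbf Q)\ge b_{r-1/2}(t)-B .
\]
We conclude with \eqref{eq:chain}. \qed

\section{Proof of Proposition~\ref{prop:index}}\label{app:index}

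We drop $k$ and $t$ from the notation for $G$, $\ell$, $\Lambda$ and $V$.

(a) The function $e^\ell$ is at least its $\pi$-average somewhere, so $G(q_0)\le0$ for some $q_0\in(0,1)$. Suppose that $V\le\theta_k-x$. By continuity, $q_0<V<1$ and $G(V)=f$. Convexity then gives
\[
G(\theta_k)\ge f\,\frac{\theta_k-q_0}{V-q_0}\ge(1+x)f .
\]
Lemma~\ref{lem:dev}(b) finishes the proof.

(b) Let $n=N_k(t)$ and $h=\min\{\theta_k,1-\theta_k\}/2$. On $[\theta_k-h,\theta_k+h]$ we have $|\ell''|\le n/h^2$. Average $\ell(x)-\ell(\theta_k)$ uniformly over $|x-\theta_k|\le h/\sqrt n$. The linear Taylor term cancels, so the average is at least $-1/2$. Since $\pi$ is at least half of Lebesgue measure, Jensen's inequality gives
\[
e^{G(\theta_k)}=\int e^{\ell(x)-\ell(\theta_k)}\pi(dx)\ge\frac h{\sqrt n}\,e^{-1/2}.
\]
Also $e^{G(\theta_k)}\ge\pi(\{\theta_k\})$. In both cases of the statement, therefore, $-G(\theta_k)\le\alpha\log n+B_0$ with $B_0\ge0$.

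If $\theta_k\le q<V$, there is $q'>q$ with $G(q')\le f$. Then $\Lambda(q')=G(q')-G(\theta_k)\le f+\alpha\log n+B_0$. As $\Lambda$ is convex and vanishes at $\theta_k$, we have $\Lambda(q)\le\max\{0,\Lambda(q')\}$, which proves the claim. \qed

\section{Regret analysis for \MIX\ (Theorem~\ref{th:upper})}\label{app:upper}

We consider only the blocks with $t_s<T$; there are at most $T$ of them. An arm is \emph{active} in a block if it is a leader or a candidate. Every active arm is displayed in its block, unless the horizon cuts the block short. This gives a fact that we use repeatedly:
\begin{equation}\label{eq:distinct}
\text{the counts $N_k(t_s)$ are distinct over the blocks $s$ in which $k$ is active.}
\end{equation}
Define the estimation error, the undershoot of the indices and the largest explored gap by
\[
\xi_s=\max_{k\text{ active}}|\hat\theta_k(t_s)-\theta_k|,\qquad
u_s=\max_k\,(\theta_k-U_k(s))_+,\qquad
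g_s=\max_{k\text{ candidate}}(y_s-\hat\theta_k(t_s)),
\]
with $g_s=0$ if there is no candidate. Put $w_s=\max\{\xi_s,u_s\}$ and $z_s=\max\{w_s,g_s\}$. All these quantities lie in $[0,1]$. Up to the end of Appendix~\ref{app:uniform}, $B$ depends only on $(K,\kappa,p)$.

\subsection{Counting inaccurate blocks}

\begin{lemma}\label{lem:count}
For $\theta\in(0,1)^K$, $T\ge2$ and $x\in(0,1]$,
\[
\Psi(x):=\E\,\#\{s:z_s\ge x\}\le B\,\frac{\log(e+Tx^2)}{x^2}+B\min\Big\{\frac{\log T}{x^{p+1}},\ (\log T)^{p+2}\Big\}.
\]
Moreover, for fixed $x$, $\E\,\#\{s:w_s\ge x\}$ is bounded uniformly in $T$.
\end{lemma}

\begin{proof}
\emph{Estimation errors.} By \eqref{eq:distinct} and \eqref{eq:dev},
\[
\E\,\#\{s:\xi_s\ge x\}\le K\sum_{n\ge1}2e^{-2\kappa_L^2nx^2}\le\frac K{\kappa_L^2x^2}.
\]

\emph{Explored gaps.} Suppose that $k$ is a candidate with $y_s-\hat\theta_k(t_s)\ge x$, and let $n=N_k(t_s)$. Since $W_k(s)>y_s$, we have $\kappa_L^2nx^2\le2\log_+(T/n)$. Either $n<x^{-2}$ or $T/n\le Tx^2$. In both cases $n\le2\log(e+Tx^2)/(\kappa_L^2x^2)$. By \eqref{eq:distinct}, $\#\{s:g_s\ge x\}$ is at most $K$ times this bound.

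\emph{Undershoot of $W_k$.} Let $N\in\{1,2,4,\dots\}$. If $W_k(s)\le\theta_k-x$ and $N\le N_k(t_s)<2N$, then the estimator is not clipped, and
\[
\theta_k\tilde N_k(t_s)-S_k(t_s)\ge\kappa_LNx+\sqrt{2N\log_+(s/(2N))}.
\]
By Lemma~\ref{lem:dev}(a) with $n=2N$, this event has probability at most $e^{-\kappa_L^2Nx^2}\min\{1,(2N/s)^2\}$. Summing over $s$ and $N$ gives
\[
\sum_s\Pb(W_k(s)\le\theta_k-x)\le\sum_N4Ne^{-\kappa_L^2Nx^2}\le8\int_0^\infty e^{-\kappa_L^2x^2v}dv=\frac8{\kappa_L^2x^2}.
\]

\emph{Undershoot of $V_k$.} By Proposition~\ref{prop:index}(a),
\[
\sum_s\Pb(V_k(t_s,f_s)\le\theta_k-x)\le\Phi_T(x):=\sum_{s\le T}e^{-(1+x)f_s}.
\]
For real $s\ge1$, put $a=1+\log s$. The definition of $\delta$ gives $e^{-\delta(s)}\le a^{p+1}/s$ and $e^{-x\delta(s)}\le e^{-xa/2}$. Hence
\begin{equation}\label{eq:level}
e^{-(1+x)\delta(s)}\le\frac1s\min\big\{Bx^{-p-1},\ (1+\log s)^{p+1}s^{-x/2}\big\}.
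\end{equation}
We sum \eqref{eq:level} over $s\le\min\{T,H\}$. If $H=T/\log T$, the remaining terms contribute at most $T$ times the right side of \eqref{eq:level} at $s=H$, and $T/H=\log T$. This gives
\[
\Phi_T(x)\le B\min\{x^{-p-1}\log T,\ (\log T)^{p+2}\}.
\]
For fixed $x$, the second bound in \eqref{eq:level} is summable in $s$, and $(\log T)(1+\log H)^{p+1}H^{-x/2}\to0$ when $H=T/\log T$. So $\sup_T\Phi_T(x)<\infty$.

Adding the four contributions proves the first claim. The second follows because $w_s$ does not involve $g_s$.
\end{proof}

\subsection{The uniform bound: proof of (ii)}\label{app:uniform}

\paragraph*{The leaders.}
An inactive arm satisfies $\theta_k\le U_k(s)+u_s\le y_s+u_s$. An active arm satisfies $\theta_k\le\hat\theta_k+\xi_s$. So every arm outside $\{\cL_1,\dots,\cL_{l-1}\}$ has mean at most $\hat\theta_{\cL_l}+w_s$. One of the $l$ best arms lies outside this set, whence
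\begin{equation}\label{eq:leaders}
\theta_{(l)}\le\hat\theta_{\cL_l}+w_s\le\theta_{\cL_l}+2w_s\qquad(l\le L).
\end{equation}
It follows that $\Delta_{\cL}\le2Lw_s$. By induction on $l$, it also follows that $\cL$ is the optimal list whenever $2w_s<\Delta(\theta)$.

\paragraph*{The cost of exploring.}
Let $k$ be a candidate, let $l=l_k(s)$, and let $\hat D_l$ be the numerator in \eqref{eq:pos}. If $l=L$, then $\hat D_l=\kappa_L(y_s-\hat\theta_k)\le g_s$. If $l<L$, we use the identity
\[
d(\kappa x,\kappa y)=\int_x^y\frac{\kappa(q-x)}{q(1-\kappa q)}\,dq\qquad(0<x<y<1).
\]
Comparing integrands, and using the minimality of $l$, we obtain
\[
\hat D_l\le\hat D_L\,\frac{d(\kappa_l\hat\theta_k,\kappa_ly_s)}{d(\kappa_L\hat\theta_k,\kappa_Ly_s)}
\le\kappa_Lg_s\,\frac{\kappa_l}{\kappa_L(1-\kappa_1y_s)}\le\frac{g_s}{1-\kappa_1y_s}.
\]
Write $\gamma=\gamma(\theta)$. If $\xi_s\le\gamma/2$, then $y_s\le\theta_{(1)}+\gamma/2$, and in either case $\hat D_l\le2g_s/\gamma$. By \eqref{eq:D}, the true cost of the insertion is at most $\hat D_l+2\xi_s$. If instead $\xi_s>\gamma/2$, any list has regret at most $L\le2Lz_s/\gamma$. Thus every round of block $s$ has regret at most $(2L+4)z_s/\gamma$.

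If $z_s<\Delta(\theta)/3$, the leaders are optimal. A candidate would then satisfy $y_s-\hat\theta_k\ge\Delta(\theta)-2z_s>z_s$, contradicting $g_s\le z_s$. So such a block has no regret, and
\begin{equation}\label{eq:crude}
R_T(\theta)\le KL+\frac B\gamma\,\E\sum_sz_s\ind\{z_s\ge\Delta(\theta)/3\}.
\end{equation}

\paragraph*{Summing over scales.}
For $a\in(0,1]$,
\[
\E\sum_sz_s\ind\{z_s\ge a\}=a\Psi(a)+\int_a^1\Psi(x)\,dx .
\]
Since $p\ge1$, Lemma~\ref{lem:count} gives $\Psi(x)\le Bx^{-p-1}\log T$. Taking $a=\Delta(\theta)/3$ bounds the expectation in \eqref{eq:crude} by $B\Delta(\theta)^{-p}\log T$. Taking $a=T^{-1/2}$ and using the other bound in Lemma~\ref{lem:count} gives
\[
\E\sum_sz_s\le Ta+a\Psi(a)+\int_a^1\Psi(x)\,dx
\le B\sqrt T\Big(1+\int_1^\infty\frac{\log(e+v^2)}{v^2}dv\Big)+B(\log T)^{p+2}\le B\sqrt T .
\]
This proves (ii).

Finally, \eqref{eq:leaders} shows that every active arm satisfies $\theta_{(L)}\le y_s+w_s\le\theta_k+3z_s$. So if $\theta_k<\theta_{(L)}$, then $\E N_k(T)\le L+m\Psi((\theta_{(L)}-\theta_k)/3)$. For $L=p=1$ this gives \eqref{eq:superfast}, as claimed in Remark~\ref{rem:single}.

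\subsection{The sharp bound: proof of (i)}

Fix $\theta\in\Theta_0$. Constants may now depend on $\theta$ and $\pi$, but not on $T$. Let $\alpha=0$ if $\pi$ has an atom at every $\theta_k$ with $k>L$, and $\alpha=1/2$ otherwise.

\paragraph*{Regret decomposition.}
The finitely many ratios in \eqref{eq:C} are continuous at $\theta$. We can therefore choose $\eta\in(0,\Delta(\theta)/2]$ with the following property, for each $k>L$. If the leaders are $(1,\dots,L)$ and the estimates of arms $1,\dots,L,k$ have errors below $\eta$, then $0<\hat\theta_k<\hat\theta_L<1$ and every minimizer in \eqref{eq:pos} is a minimizer in \eqref{eq:C}. This does not require the latter minimizer to be unique.

Call block $s$ \emph{good} if $w_s<\eta$, and \emph{bad} otherwise. By Lemma~\ref{lem:count}, the number $n_{\rm bad}$ of bad blocks has expectation $O(1)$. In a good block the leaders are optimal, by \eqref{eq:leaders}. Exploring $k$ at $l=l_k(s)$ then costs exactly $c_k(\theta)d(\kappa_l\theta_k,\kappa_l\theta_L)$. Hence
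\begin{equation}\label{eq:decomp}
R_T(\theta)\le KL+mL\,\E n_{\rm bad}+\sum_{k>L}c_k(\theta)I_k(T,\theta).
\end{equation}
Let $F=\max_{s\le T}f_s$. The function $\delta$ is continuous and eventually increases to infinity. So, for large $T$,
\[
F=\delta(\min\{T,H\})=b_r(T)+O(1),\qquad F+\alpha\log F=b_{r-\alpha}(T)+O(1).
\]
By \eqref{eq:decomp}, it remains to prove, for each $k>L$, that
\begin{equation}\label{eq:goal}
I_k(T,\theta)\le F+\alpha\log F+O(1).
\end{equation}

\paragraph*{Information up to a crossing time.}
Take $T>K$ large enough that $1/F\le\eta$. Set
\[
q_-=\theta_L-\eta,\qquad q_*=\theta_L-1/F,\qquad\rho=\kappa_L^2\eta^2 ,
\]
so that $\theta_k+\eta\le q_-\le q_*<\theta_L$. Each display of $k$ changes $\Lambda_k(\cdot,q_*)$ by at most a constant $B_1$. With $B_0$ from Proposition~\ref{prop:index}(b), define the stopping time
\[
\tau=\min\Big\{T,\ \inf\{t\ge K:\Lambda_k(t,q_*)>F+\alpha\log N_k(t)+B_0\}\Big\}.
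\]
Then $\Lambda_k(\tau,q_*)\le F+\alpha\log N_k(\tau)+B_0+KB_1$. Put $\bar n=\E N_k(\tau)$. Pinsker's inequality, optional stopping and Jensen's inequality give
\[
2\rho\,\bar n\le\sum_l\E[N_{k,l}(\tau)]\,d(\kappa_l\theta_k,\kappa_lq_*)=\E\Lambda_k(\tau,q_*)\le F+\alpha\log\bar n+O(1).
\]
In particular, $\bar n=O(F)$. Replacing $q_*$ by $\theta_L$ changes the sum by $O(\bar n/F)=O(1)$, so
\begin{equation}\label{eq:before}
\sum_l\E[N_{k,l}(\tau)]\,d(\kappa_l\theta_k,\kappa_l\theta_L)\le F+\alpha\log F+O(1).
\end{equation}

\paragraph*{Displays after the crossing time.}
We show that $\E[N_k(T)-N_k(\tau)]=O(1)$. The bad blocks and the block in progress at time $\tau$ contribute at most $m(n_{\rm bad}+1)$ displays. Every other display of $k$ after $\tau$ occurs in a good block with $\tau\le t_s<T$ in which $k$ is a candidate. Each such block contributes at most one display.

Consider such a block, and write $n=N_k(t_s)$. We claim that, for large $T$, one of the following holds:
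\begin{enumerate}
\item[(1)] $\Lambda_k(t_s,q_*)\le F+\alpha\log n+B_0$;
\item[(2)] $\Lambda_k(t_s,q_-)\le\rho n/2$;
\item[(3)] $s>F^3$ and $y_s<q_*$.
\end{enumerate}
Indeed, $V_k(t_s,f_s)>y_s>q_-$. If $y_s\ge q_*$, Proposition~\ref{prop:index}(b) gives (1). Now suppose that $y_s<q_*$ and that (2) and (3) both fail. Then $s\le F^3$, so $f_s\le1+3\log F$. Proposition~\ref{prop:index}(b), applied at $q_-$, gives
\[
\rho n/2<1+3\log F+\alpha\log n+B_0 .
\]
Thus $n=O(\log F)$, and $\Lambda_k(t_s,q_*)\le B_1n\le F$ for large $T$. So (1) holds, and the claim is proved. We now count the blocks of each type.

\emph{Type (1).} Since $\tau<T$, the boundary was crossed at time $\tau$. With $j=n-N_k(\tau)$, we get
\[
\Lambda_k(t_s,q_*)-\Lambda_k(\tau,q_*)\le\alpha\log\frac n{N_k(\tau)}\le\tfrac12\log(1+j).
\]
By \eqref{eq:distinct} and Lemma~\ref{lem:dev}(c), the expected number of these blocks is at most $\sum_{j\ge0}(1+j)^{1/4}e^{-\rho j/2}<\infty$.

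\emph{Type (2).} By \eqref{eq:distinct} and Lemma~\ref{lem:dev}(c), applied from time $0$, the expected number is at most $\sum_{n\ge1}e^{-\rho n/4}<\infty$.

\emph{Type (3).} In these blocks arm $L$ is active and $\hat\theta_L(t_s)=y_s<\theta_L-1/F$. By \eqref{eq:distinct} and \eqref{eq:dev}, the expected number of them with $N_L(t_s)\ge F^3/2$ is at most
\[
\sum_{n\ge F^3/2}2e^{-2\kappa_L^2n/F^2}=O\big(F^2e^{-\kappa_L^2F}\big)=O(1).
\]
By \eqref{eq:distinct}, at most $F^3/2$ of them have $N_L(t_s)<F^3/2$. Suppose that there is one, say block $s$. Arm $L$ is displayed during the initialization and in every earlier good block, so $N_L(t_s)\ge s-n_{\rm bad}$. As $s>F^3$, this forces $n_{\rm bad}>F^3/2$. The number of such blocks is therefore always at most $n_{\rm bad}$.

Hence $\E[N_k(T)-N_k(\tau)]=O(1)$. Together with \eqref{eq:before}, this proves \eqref{eq:goal} and completes the proof of Theorem~\ref{th:upper}. \qed

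\end{document}
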